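# A Sharp Threshold for First-Order Multi-step Identification of Off-White and Sparse Black Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how far the local guarantees of Donati et al. for gradient-based multi-step identification can be made global. We consider models that are affine in the parameters and $L$-Lipschitz in a fully measured state, with known initial conditions, quadratic loss and arbitrary noise. Over a horizon $T$, the answer depends only on $\kappa=1+L^2+\dots+L^{2(T-1)}$. If $\kappa<2$, the simulation error at every stationary point is at most $\kappa/(2-\kappa)$ times the smallest possible, and projected gradient descent approaches this factor from any initial guess. The factor is optimal. For large $s$ and $m/s$, with $s$ active basis functions out of $m$, a method that only evaluates the cost and its derivatives on a bounded parameter set may need $(m/s)^{\Omega(s)}$ evaluations to beat it. If $\kappa>2$, it may need as many to find the sign of a physical parameter from noise-free data. For long horizons, the threshold is $L=1/\sqrt2$. For contractive models above it, continuous descent from the single-step estimate brings no worst-case improvement. We also obtain the exact long-horizon factor for truncated and damped gradients of contractive models.

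## 1 Introduction

### 1.1 Overview and motivations

A model intended for simulation or predictive control must remain accurate when it is fed with its own predictions. This suggests fitting it by minimizing a *multi-step* error. The price is the loss of convexity: even when the state update is linear in the parameters, the simulated trajectory is not.

Donati, Mammarella, Dabbene, Novara and Lagoa [1] combine an *off-white* model, derived from physics, with a sparse *black* model, and fit both by a first-order method. The gradient is propagated forward in time through a memory matrix. They bound the parametric error [1, Thm. 2] and give a test for maximum sparsity [1, Thm. 6]. As they point out, these guarantees are local: the algorithm has to start close to the solution, and the test concerns a Jacobian linearization. It is natural to ask when this restriction can be removed.

Earlier work on this question falls into two groups. For *linear* systems, output-error costs can have spurious minima, which positive-real conditions exclude [2], [3]. Similar conditions govern pseudo-linear regression, which ignores the dependence of past predictions on the parameters [4], [5]. The closest result to ours is due to Hardt, Ma and Recht [6]. They prove that stochastic gradient descent learns a linear time-invariant system from random inputs under a sector condition, which holds when the denominator coefficients have $\ell_1$ norm at most $\sqrt2/2$. This is a sufficient condition, and it concerns the population risk of a correctly specified linear model.

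For *nonlinear* systems, Ribeiro et al. [7] relate the smoothness of the cost to contraction, but smoothness does not control the quality of its minima. Convex upper bounds on the simulation error [8], [9] avoid local minima by changing the cost. Recent comparisons of single-step and multi-step fitting address statistical efficiency for linear systems [10] and the accumulation of one-step errors [11]. To our knowledge, these works give neither an exact threshold for spurious minima of nonlinear models nor a matching lower bound for first-order methods.

### 1.2 Setting and contributions

We consider the multi-step version of the linear-in-parameters, full-state setting of [1, Sec. 5.1], in any state dimension. Initial conditions are known, the loss is quadratic, and all admissible models are $L$-Lipschitz in the state. No statistical assumption is made. We establish the following results.

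i) *Global guarantees.* For $\kappa<2$, we bound the simulation error and the parametric error at every stationary point. We also control every local solution of the sparse problem when the noise bound is inflated by more than $\kappa/(2-\kappa)$.

ii) *A matching lower bound.* For every $L>0$ and $T\ge2$, we construct scalar systems on which no method based on evaluations of the cost and its derivatives over the parameter set can efficiently improve this factor. For $\kappa>2$, such methods fail on noise-free data, although the Hessian at the true parameters is a multiple of the identity.

iii) *Single-step initialization.* For $1/\sqrt2<L<1$, continuous descent on the multi-step cost from the single-step estimate has the same worst-case factor, over all horizons, as that estimate itself.

iv) *Modified gradients.* For $L<1$, we find the worst-case factor over all horizons for every linear filtering of the gradient memory. Truncation cannot raise the threshold unless it removes the memory entirely. A forgetting factor $\beta$ moves it to $1/\sqrt{1+\beta^2}$.

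Two of our tools are classical. Bounding the angle of a product of operators by a sum of angles goes back to Gustafson [12], and it parallels the sector argument of [6]. Hiding the solution from a local oracle follows Nemirovski and Yudin [13].

### 1.3 Paper organization

Section 2 introduces the framework. Section 3 presents the global guarantees, and Section 4 the lower bounds. Section 5 studies truncated and damped gradients. Section 6 evaluates the results on two examples, and Section 7 concludes. The longer proofs are collected in the Appendix.

### 1.4 Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\angle(v,v')\in[0,\pi]$ for the angle between nonzero vectors. The support of $v$ is $\mathrm{supp}(v)$, its cardinality is $\|v\|_0$, and $v_S$ is the restriction of $v$ to the index set $S$. We set $\sigma_{\min}(M)\doteq\min_{\|v\|=1}\|Mv\|$. A bold symbol stacks a sequence over $k=1,\dots,T$ and over all records. We identify $\mathbb C^n$ with $\mathbb R^{2n}$.

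## 2 System identification framework

### 2.1 Multi-step off-white and black model

Let $\vartheta=(\theta,\omega)$ collect the physical parameters $\theta\in\mathbb R^{n_\theta}$ and the coefficients $\omega\in\mathbb R^m$ of a fixed dictionary. The estimation model is

$$
\mathcal M:\quad \widehat x_{k+1}=F(\widehat x_k,u_k;\vartheta)\doteq f_0(\widehat x_k,u_k)+\Xi(\widehat x_k,u_k)\theta+\Phi(\widehat x_k,u_k)\omega, \tag{1}
$$

where $f_0$, $\Xi$ and $\Phi$ are known and continuously differentiable in the state.

The dataset consists of one or more records. Each contains a known initial state $\widehat x_0=x_0$, inputs $u_0,\dots,u_{T-1}$, and noisy state measurements $\widetilde z_1,\dots,\widetilde z_T$, with $T\ge2$. The multi-step error and cost are

$$
\mathbf e(\vartheta)\doteq\widehat{\mathbf x}(\vartheta)-\widetilde{\mathbf z},\qquad \mathcal C_T(\vartheta)\doteq\|\mathbf e(\vartheta)\|^2 .
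$$

The following assumption holds throughout.

**Assumption 1 (Lipschitz models).** The parameters belong to a closed convex set $\mathcal K$. There is $L>0$ such that $F(\cdot,u_k;\vartheta)$ is $L$-Lipschitz for every $\vartheta\in\mathcal K$ and every recorded input $u_k$.

We compare estimates with a reference $\bar\vartheta=(\bar\theta,\bar\omega)\in\mathcal K$, and call $\boldsymbol\eta\doteq\widetilde{\mathbf z}-\widehat{\mathbf x}(\bar\vartheta)$ the noise. The reference may be the true parameter vector or a global minimizer of $\mathcal C_T$. Thus $\boldsymbol\eta$ may also contain the effects of input noise and unmodeled dynamics.

**Problem 1 (multi-step identification within a factor).** Given $\alpha\ge1$, find $\widehat\vartheta\in\mathcal K$ such that $\|\mathbf e(\widehat\vartheta)\|\le\alpha\|\boldsymbol\eta\|$.

**Problem 2 (sparse multi-step identification [1, Sec. 5.4]).** Given $\mu>0$, minimize $\|\omega\|_1$ over $\vartheta\in\mathcal K$ subject to $\|\mathbf e(\vartheta)\|\le\mu$.

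### 2.2 Gradient dynamics

Along the predicted trajectory, let $A_k\doteq\partial F/\partial x$ and $\Psi_k\doteq[\Xi\;\;\Phi]$, both evaluated at $(\widehat x_k,u_k)$. As in [1, Prop. 1], the memory matrix $\Lambda_k=\mathrm d\widehat x_k/\mathrm d\vartheta$ satisfies

$$
\Lambda_{k+1}=A_k\Lambda_k+\Psi_k,\qquad \Lambda_0=0,\qquad \nabla\mathcal C_T=2\boldsymbol\Lambda^\top\mathbf e. \tag{2}
$$

A point $\widehat\vartheta\in\mathcal K$ is *stationary* if $\nabla\mathcal C_T(\widehat\vartheta)^\top(\vartheta-\widehat\vartheta)\ge0$ for all $\vartheta\in\mathcal K$. Every local minimum is stationary.

**Definition 1 (horizon gain and critical factor).** We set

$$
\kappa\doteq\sum_{j=0}^{T-1}L^{2j},\qquad
\Gamma\doteq\begin{cases}\dfrac{\kappa}{2-\kappa}&\text{if }\kappa<2,\\[2mm] \infty&\text{if }\kappa\ge2.\end{cases}
$$

For $L<1/\sqrt2$, the factor $\Gamma$ increases to $1/(1-2L^2)$ as $T\to\infty$. For $L=1/\sqrt2$, it equals $2^T-1$. For $L>1/\sqrt2$, we have $\kappa>2$ on all sufficiently long horizons.

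**Remark 1 (role of the structural assumptions).** If $F$ is not affine in $\vartheta$, spurious minima can occur in a single step. If a state is hidden, they can occur for every $L>0$. Indeed, take $\widehat x_{1,k+1}=\theta$ and $\widehat x_{2,k+1}=Lg(\widehat x_{1,k})$ with $g$ 1-Lipschitz, and measure only the second state. The noise-free cost is a multiple of $(g(\theta)-g(\bar\theta))^2$. Any local maximum of $g$ with value below $g(\bar\theta)$ is then a spurious minimum.

## 3 Global properties below the threshold

### 3.1 A global inequality for the gradient

Fix $\vartheta\in\mathcal K$ and let $h\doteq\vartheta-\bar\vartheta$. With $A_k$, $\Psi_k$ and $\Lambda_k$ evaluated at $\vartheta$, define

$$
d_k\doteq\widehat x_k(\vartheta)-\widehat x_k(\bar\vartheta),\qquad y_k\doteq\Lambda_kh,\qquad r_{k+1}\doteq\Psi_kh.
$$

Here $\mathbf d$ is the actual difference between the two trajectories, and $\mathbf y$ is the difference predicted by the linearization. Note that $\mathbf e=\mathbf d-\boldsymbol\eta$.

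By (2), $y_{k+1}-r_{k+1}=A_ky_k$. Since $F$ is affine in the parameters,

$$
d_{k+1}-r_{k+1}=F(\widehat x_k(\vartheta),u_k;\bar\vartheta)-F(\widehat x_k(\bar\vartheta),u_k;\bar\vartheta).
$$

Assumption 1 therefore gives

$$
\|y_{k+1}-r_{k+1}\|\le L\|y_k\|,\qquad \|d_{k+1}-r_{k+1}\|\le L\|d_k\|. \tag{3}
$$

The next lemma shows that, for $\kappa<2$, the vectors $\mathbf y$ and $\mathbf d$ stay aligned however far $\vartheta$ is from $\bar\vartheta$.

**Lemma 1 (alignment).** *If $\kappa<2$, then*

$$
\|\mathbf y\|^2+\|\mathbf d\|^2\le2\Gamma\,\mathbf y^\top\mathbf d. \tag{4}
$$

*Proof.* In one record, let $\Delta_k^\pm\doteq\|y_k\pm d_k\|^2$. Since $y_0=d_0=0$, (3) gives $\Delta_1^-=0$. By (3) and the parallelogram law,

$$
\Delta_{k+1}^-\le2L^2\big(\|y_k\|^2+\|d_k\|^2\big)=L^2(\Delta_k^-+\Delta_k^+).
$$

Hence $\Delta_k^-\le\sum_{j=1}^{k-1}L^{2(k-j)}\Delta_j^+$. Summing over $k$ and over the records yields $\|\mathbf y-\mathbf d\|^2\le(\kappa-1)\|\mathbf y+\mathbf d\|^2$. Expanding both sides gives (4). ∎

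**Lemma 2 (gradient inequality).** *If $\kappa<2$, then for every $\vartheta\in\mathcal K$,*

$$
\nabla\mathcal C_T(\vartheta)^\top(\vartheta-\bar\vartheta)\ \ge\ \frac{\mathcal C_T(\vartheta)}{\Gamma}-\Gamma\|\boldsymbol\eta\|^2. \tag{5}
$$

*Proof.* Inequality (4) can be written as $\|\mathbf y-\Gamma\mathbf d\|\le\sqrt{\Gamma^2-1}\,\|\mathbf d\|$. The left-hand side of (5) is therefore

$$
2\mathbf y^\top\mathbf e\ge2\Gamma\,\mathbf d^\top\mathbf e-2\sqrt{\Gamma^2-1}\,\|\mathbf d\|\|\mathbf e\|.
$$

The first term equals $\Gamma(\|\mathbf d\|^2+\|\mathbf e\|^2-\|\boldsymbol\eta\|^2)$. The subtracted term is at most $\Gamma\|\mathbf d\|^2+(\Gamma-\Gamma^{-1})\|\mathbf e\|^2$. ∎

For $\boldsymbol\eta=0$, (5) is weak quasi-convexity in the sense of [6].

### 3.2 Estimation error bounds and convergence

Let $S\doteq\mathrm{supp}(\bar\omega)$. As is usual in sparse regression [14], let $\sigma_S(\boldsymbol\Lambda)$ be the minimum of $\|\boldsymbol\Lambda h\|$ over the unit vectors $h=(h^\theta,h^\omega)$ with $\|h^\omega_{S^c}\|_1\le\|h^\omega_S\|_1$.

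**Theorem 1 (global error bounds).** *Let $\kappa<2$.*

*i) Every stationary point $\widehat\vartheta$ satisfies*

$$
\|\mathbf e(\widehat\vartheta)\|\le\Gamma\|\boldsymbol\eta\|,\qquad \sigma_{\min}\big(\boldsymbol\Lambda(\widehat\vartheta)\big)\,\|\widehat\vartheta-\bar\vartheta\|\le2\Gamma\|\boldsymbol\eta\|.
$$

*ii) If $\mu>\Gamma\|\boldsymbol\eta\|$, every local solution $\widehat\vartheta$ of Problem 2 satisfies*

$$
\|\widehat\omega\|_1\le\|\bar\omega\|_1,\qquad \sigma_S\big(\boldsymbol\Lambda(\widehat\vartheta)\big)\,\|\widehat\vartheta-\bar\vartheta\|\le4\Gamma\mu.
$$

The factor $\Gamma$ is also approached at an explicit rate.

**Theorem 2 (convergence from any initial guess).** *Let $\kappa<2$, $\varepsilon\in(0,1)$, and $\|\boldsymbol\Lambda\|\le B$ on $\mathcal K$ for some $B>0$. From any $\vartheta_0\in\mathcal K$, run gradient descent with projection onto $\mathcal K$ and learning rate $\varsigma=\varepsilon/(2\Gamma B^2)$. Then, for every $Q\ge1$,*

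$$
\min_{0\le i<Q}\mathcal C_T(\vartheta_i)\le\frac{\Gamma^2}{1-\varepsilon}\left(\|\boldsymbol\eta\|^2+\frac{B^2\|\vartheta_0-\bar\vartheta\|^2}{\varepsilon Q}\right).
$$

Both theorems are proved in Appendix A.

## 4 Lower bounds

### 4.1 Spurious minima and spurious supports

Let $\rho\in(0,1)$ and $\epsilon\doteq(1-\rho)/4$. Let $\phi$ be the convolution of $|x-2\epsilon|-2\epsilon$ with a smooth even probability density supported in $[-\epsilon,\epsilon]$. Then $\phi$ is smooth and 1-Lipschitz, and

$$
\phi(x)=-x\ \text{ for }x\le\epsilon,\qquad \phi(x)=x-4\epsilon\ \text{ for }x\ge3\epsilon .
$$

In particular, $\phi(1)=\rho$. Consider the scalar model

$$
\widehat x_{k+1}=L\big(a_k\widehat x_k+b_k\phi(\widehat x_k)\big)+o_k+v_k^\top\vartheta, \tag{6}
$$

with $\vartheta\in\mathbb R^n$ and input $u_k=(a_k,b_k,o_k,v_k)$. Its regressors are simply input channels. The following proposition places a local minimum at any prescribed point.

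**Proposition 1 (prescribed local minimum).** *Let $\vartheta^\circ\ne\bar\vartheta$ be arbitrary points of $\mathbb R^n$, and set*

$$
q\doteq\kappa-1,\qquad \bar h\doteq\bar\vartheta-\vartheta^\circ,\qquad t(\vartheta)\doteq\bar h^\top(\vartheta-\vartheta^\circ)/\|\bar h\|^2 .
$$

*There is a dataset of $n+1$ records for which (6) satisfies Assumption 1 on $\mathbb R^n$, the cost is smooth, and the following properties hold. The constant $c_0>0$ depends only on $\kappa$ and $\rho$.*

*i) On the half-space $t(\vartheta)\le\epsilon$, the map $\widehat{\mathbf x}$ is affine and*

$$
\mathcal C_T(\vartheta)=c_0+\kappa\,\|\vartheta-\vartheta^\circ\|^2/\|\bar h\|^2. \tag{7}
$$

*ii) The noise satisfies*

$$
\frac{\|\boldsymbol\eta\|^2}{c_0}=\frac{(1-q\rho)^2}{\kappa(1+q\rho^2)}. \tag{8}
$$

*iii) We have $\|\boldsymbol\Lambda\|^2\le\kappa/\|\bar h\|^2$ everywhere. The Hessian of $\mathcal C_T$ equals $2\kappa I/\|\bar h\|^2$ at both $\vartheta^\circ$ and $\bar\vartheta$.*

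The construction is given in Appendix B.1.

If $\kappa\le2$, the right-hand side of (8) tends to $(2-\kappa)^2/\kappa^2$ as $\rho\to1$. If $\kappa>2$, it vanishes at $\rho=1/q$. Thus, for every $1\le\alpha<\Gamma$, we can choose $\rho$, depending only on $\kappa$ and $\alpha$, so that

$$
c_0>\alpha^2\|\boldsymbol\eta\|^2,\qquad\text{with }\rho=1/q\text{ and }\boldsymbol\eta=0\text{ if }\kappa>2. \tag{9}
$$

**Corollary 1 (sharpness of the critical factor).** *Let $1\le\alpha<\Gamma$ and $\mathcal K=\mathbb R^n$, and take the dataset of Proposition 1 with the choice (9).*

*i) The point $\vartheta^\circ=(\theta^\circ,\omega^\circ)$ is a strict local minimum, and $\|\mathbf e(\vartheta^\circ)\|>\alpha\|\boldsymbol\eta\|$.*

*ii) If $\omega^\circ\ne0$, then for some $\mu>\alpha\|\boldsymbol\eta\|$, Problem 2 has a strict local solution with $\widehat\theta=\theta^\circ$ and $\mathrm{supp}(\widehat\omega)=\mathrm{supp}(\omega^\circ)$. This solution is maximally sparse for the problem linearized around it.*

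*Proof.* Part i) follows from (7) and (9).

For ii), take $\delta>0$ smaller than $\epsilon\|\bar h\|$ and than every nonzero $|\omega_i^\circ|$. Set $\mu^2=c_0+\kappa\delta^2/\|\bar h\|^2$. By (7), the feasible points in the half-space form the ball $\|\vartheta-\vartheta^\circ\|\le\delta$, which lies in its interior. With $M=\|\omega^\circ\|_0$, on this ball we have

$$
\|\omega\|_1\ge\mathrm{sign}(\omega^\circ)^\top\omega\ge\|\omega^\circ\|_1-\delta\sqrt M.
$$

Equality holds throughout exactly at $\widehat\theta=\theta^\circ$, $\widehat\omega=\omega^\circ-\delta\,\mathrm{sign}(\omega^\circ)/\sqrt M$.

Since $\widehat{\mathbf x}$ is affine on the half-space, the feasible set of the linearized problem is this same ball. At every point of the ball, the support of $\omega$ contains that of $\omega^\circ$. ∎

**Remark 2 (local and global sparsity).** Maximum sparsity for the linearized problem is the property certified by [1, Thm. 6]. Taking $\bar\omega=0$ in Corollary 1 shows that it can hold with any support and any value of the physical parameters, even when the system needs no black model. It also shows that the inflation factor $\Gamma$ in Theorem 1.ii) cannot be lowered.

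### 4.2 Complexity of first-order methods

A single spurious minimum might be avoided by restarts, momentum or random perturbations. We now show that these devices cannot efficiently improve on $\Gamma$.

**Definition 2 (local method).** A *local method* is a possibly randomized procedure that knows the model functions, $\mathcal K$, $L$ and $T$, but accesses the dataset only through queries. Each query is an adaptively chosen point of $\mathcal K$. The answer consists of the value of $\mathcal C_T$ and its derivatives of all orders at that point. The output is a point of $\mathcal K$.

This includes first-order updates based on (2), as well as Newton's method, with any data-independent initialization and any penalty on the parameters.

For $R\ge1$, consider one physical parameter and the set

$$
\mathcal K=\big\{(\theta,\omega)\in\mathbb R\times\mathbb R^m:\ |\theta|\le R,\ \|\omega\|_\infty\le R,\ \|\omega\|_1\le Rs\big\}. \tag{10}
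$$

**Theorem 3 (query lower bound).** *Fix $L>0$, $T\ge2$, $R\ge1$ and $1\le\alpha<\Gamma$. There is $c>0$, depending only on these numbers, with the following property. Let $s\ge1/c$ be an integer, let $m$ be a multiple of $s$, and set*

$$
Q^\star\doteq\Big(\frac{c\,m}{\mathrm e\,s}\Big)^{cs}.
$$

*There is a random dataset for the model (6) and the set (10), with $\bar\theta\in\{-1,1\}$, $\|\bar\omega\|_0=s$ and $\mathcal C_T(0)>\alpha^2\|\boldsymbol\eta\|^2$, such that every local method making at most $Q$ queries satisfies*

$$
\Pr\big\{\mathcal C_T(\widehat\vartheta)<\mathcal C_T(0)\big\}\le\frac{Q+1}{Q^\star},\qquad
\Pr\big\{\widehat\theta\,\bar\theta>0\big\}\le\frac12+\frac{Q+1}{Q^\star}.
$$

*If $\kappa>2$, the data are noise-free and one can take $c=(\kappa-2)/(8R(\kappa-1))$.*

The proof is given in Appendix B.2.

When $m/s\ge\mathrm e^3/c^2$, we have $Q^\star\ge(\mathrm em/s)^{cs/2}\ge\binom ms^{c/2}$. Solving Problem 1 with $\alpha<\Gamma$ therefore costs a fixed power of the number of possible supports.

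The lower bound is not caused by poor scaling. On these instances $\|\bar h\|^2=s+1$ and $\|\vartheta\|^2\le R^2(s+1)$ on $\mathcal K$. Hence $B^2\|\vartheta_0-\bar\vartheta\|^2\le4\kappa R^2$ with $B$ as in Proposition 1.iii). For $\kappa<2$, Theorem 2 reaches any factor above $\Gamma$ in a number of steps independent of $m$ and $s$.

**Remark 3 (a single record).** In the construction, the first step of each record does not depend on the state. The records can thus be concatenated without changing the cost. Consequently, the long-horizon factor $1/(1-2L^2)$ and the threshold $1/\sqrt2$ are also sharp for a single record.

**Remark 4 (weighted losses).** Give the sample at time $k$ a weight $\gamma_k>0$, and let $W_j\doteq\sum_{k=j}^T\gamma_kL^{2(k-j)}$. The proof of Lemma 1 holds in the weighted norm with $\kappa=\max_jW_j/\gamma_j$. Delaying the records of Proposition 1 so that they start at the maximizing index reproduces its cost up to the factor $\gamma_j$. The threshold is therefore again $\kappa=2$.

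Since $W_j=\gamma_j+L^2W_{j+1}$, the condition $\kappa\le2$ forces $W_j\ge2L^2W_{j+1}$, and hence $\gamma_1/\gamma_T\ge(2L^2)^{T-1}/2$. Above $1/\sqrt2$, only exponentially unbalanced weights can exclude spurious minima on noise-free data.

### 4.3 Single-step initialization

Theorem 3 does not cover methods that read the data directly. The main example is the convex single-step estimate $\vartheta^{\rm ss}$, which minimizes $\|\boldsymbol\nu(\vartheta)\|$ over $\mathcal K$, where

$$
\nu_{k+1}(\vartheta)\doteq F(\widetilde z_k,u_k;\vartheta)-\widetilde z_{k+1},\qquad \widetilde z_0\doteq x_0 .
$$

It solves the noise-free instances of Theorem 3 exactly. With noise, we have $\|\nu_{k+1}-e_{k+1}\|\le L\|e_k\|$, so that $(1-L)\|\mathbf e\|\le\|\boldsymbol\nu\|\le(1+L)\|\mathbf e\|$ on $\mathcal K$. For $L<1$, this gives the standard bound

$$
\|\mathbf e(\vartheta^{\rm ss})\|\le\frac{1+L}{1-L}\,\|\boldsymbol\eta\|. \tag{11}
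$$

A common practice is to refine $\vartheta^{\rm ss}$ by descent on $\mathcal C_T$. Above the threshold, continuous descent cannot improve (11).

**Theorem 4 (no worst-case gain from refinement).** *Let $1/\sqrt2<L<1$ and $1\le\alpha<(1+L)/(1-L)$. There is a smooth model with two states and one parameter such that, for every sufficiently large $T$, some single record has the following properties.*

*i) The single-step estimate is unique and interior to $\mathcal K$.*

*ii) Every point reached from it along a continuous path on which $\mathcal C_T$ does not increase satisfies $\|\mathbf e\|>\alpha\|\boldsymbol\eta\|$.*

The proof is given in Appendix C.2.

## 5 Truncated and damped gradient dynamics

Truncation is suggested in [1, Sec. 4.1] as a remedy for exploding gradients. Since it changes the points at which the algorithm stops, it might also change the threshold. In this section, we assume $L<1$.

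**Definition 3 (filtered gradient).** A *memory filter* is a power series $p(w)=\sum_{j\ge0}p_jw^j$ with bounded real coefficients and $p_0=1$. It defines

$$
\Lambda_k^p\doteq\sum_{j=0}^{k-1}p_j\,A_{k-1}\cdots A_{k-j}\,\Psi_{k-1-j},\qquad g_p\doteq2(\boldsymbol\Lambda^p)^\top\mathbf e .
$$

A point $\widehat\vartheta\in\mathcal K$ is a *rest point* if $g_p(\widehat\vartheta)^\top(\vartheta-\widehat\vartheta)\ge0$ for all $\vartheta\in\mathcal K$.

The exact gradient corresponds to $p=1/(1-w)$, and truncation at depth $J$ to $p=1+w+\dots+w^J$. The filter $p=1/(1-\beta w)$, with $\beta\in[0,1]$, replaces (2) by

$$
\Lambda^p_{k+1}=\beta A_k\Lambda^p_k+\Psi_k. \tag{12}
$$

The case $\beta=0$ is pseudo-linear regression [4], [5]. Similar damped series are used to train implicit neural networks [15].

The performance of a filter is determined by

$$
\ell_p(L)\doteq\min_{\tau\ge0}\ \max_{w\in\mathbb C,\,|w|\le L}|1-\tau p(w)|,\qquad \psi_p(L)\doteq\arcsin L+\arcsin\ell_p(L).
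$$

Note that $\ell_p(L)\le1$, as seen by taking $\tau=0$. We set $\Gamma_p\doteq1/\cos\psi_p(L)$ if $\psi_p(L)<\pi/2$, and $\Gamma_p\doteq\infty$ otherwise.

**Theorem 5 (exact factor of a memory filter).** *Let $0<L<1$.*

*i) If $\Gamma_p<\infty$, then on every horizon, every rest point satisfies $\|\mathbf e\|\le\Gamma_p\|\boldsymbol\eta\|$.*

*ii) Let $1\le\alpha<\Gamma_p$. There is a smooth model with four states and one parameter such that, for every sufficiently large $T$, some single record has a rest point with $\|\mathbf e\|>\alpha\|\boldsymbol\eta\|$. This point is locally exponentially stable for the flow $\dot\theta=-g_p(\theta)$.*

**Corollary 2 (truncation and forgetting).**

*i) Truncation at any depth $J\ge1$ has $\ell_p(L)\ge L$. Its factor $\Gamma_p$ is never smaller than that of the exact gradient.*

*ii) The recursion (12) has $\ell_p(L)=\beta L$. Its factor is finite if and only if $L^2(1+\beta^2)<1$, and then*

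$$
\Gamma_p=\Big(\sqrt{(1-L^2)(1-\beta^2L^2)}-\beta L^2\Big)^{-1}.
$$

*iii) The only filter whose factor is finite for every $L<1$ is $p=1$.*

Both results are proved in Appendix D. For $\beta=1$, we recover the long-horizon value $1/(1-2L^2)$ of $\Gamma$.

## 6 Numerical examples

The values in this section are evaluations of the formulas above.

### 6.1 A three-step example

Take $L=1$ and $T=3$, so that $\kappa=3$. Apply Proposition 1 with one parameter, $\theta^\circ=0$, $\bar\theta=1$ and $\rho=1/2$. The nontrivial record has predictions $(\theta,\phi(\theta),\phi(\theta))$ and noise-free measurements $(1,\tfrac12,\tfrac12)$. The cost is

$$
\mathcal C_3(\theta)=\tfrac32+3\theta^2\ \text{ for }\theta\le\tfrac18,\qquad \mathcal C_3(\theta)=3(\theta-1)^2\ \text{ for }\theta\ge\tfrac38 .
$$

The two minima have the same curvature, and $|\Lambda_k|\le1$ everywhere. Nevertheless, gradient flow converges to the wrong parameter from every initial guess $\theta\le1/8$.

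### 6.2 Comparison of the worst-case factors

The critical Lipschitz constant, at which $\kappa=2$, equals $1$ for $T=2$, about $0.786$ for $T=3$, and about $0.737$ for $T=4$. It is thus close to its limit $0.707$ already on short horizons. Table 1 compares the methods.

**Table 1.** Worst-case ratio $\|\mathbf e\|/\|\boldsymbol\eta\|$ over all horizons. The entries for gradient methods refer to their rest points.

| $L$ | 0.3 | 0.5 | 0.7 | 0.8 | 0.9 |
|---|---|---|---|---|---|
| Single-step bound (11) | 1.86 | 3.00 | 5.67 | 9.00 | 19.0 |
| Exact gradient | 1.22 | 2.00 | 50.0 | $\infty$ | $\infty$ |
| Forgetting factor $\beta=1/2$ | 1.11 | 1.40 | 2.36 | 4.35 | $\infty$ |
| No memory, $\beta=0$ | 1.05 | 1.15 | 1.40 | 1.67 | 2.29 |

## 7 Conclusions and future works

For Lipschitz, affine-in-parameters models with measured state, gradient-based multi-step identification admits global guarantees when $\kappa<2$, and the factor $\kappa/(2-\kappa)$ is optimal among efficient local methods. When $\kappa>2$, the initialization requirement of [1] cannot be removed, even with exact data and a perfectly conditioned Hessian at the solution. For contractive models, a sufficiently small forgetting factor in the memory recursion restores a finite bound at all rest points.

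All our factors are worst-case values over models, inputs and noise. Sharper results may hold for particular dictionaries or for random noise. It also remains to find observability conditions that give a threshold for hidden states, and to determine the exact factor of warm-started descent below $1/\sqrt2$.

## Appendix

## A Proofs of Theorem 1 and Theorem 2

### A.1 Proof of Theorem 1

We use the notation of Section 3.1 with $\vartheta=\widehat\vartheta$.

i) Stationarity makes the left-hand side of (5) nonpositive, which gives the first bound. It also gives $\mathbf y^\top\mathbf d\le\mathbf y^\top\boldsymbol\eta$. By (4), $\|\mathbf y\|^2\le2\Gamma\|\mathbf y\|\|\boldsymbol\eta\|$. The second bound follows from $\mathbf y=\boldsymbol\Lambda h$.

ii) Suppose that $\|\bar\omega\|_1<\|\widehat\omega\|_1$. By convexity, every small move from $\widehat\vartheta$ towards $\bar\vartheta$ stays in $\mathcal K$ and strictly decreases $\|\omega\|_1$. If $\mathcal C_T(\widehat\vartheta)<\mu^2$, such a move is feasible by continuity. If $\mathcal C_T(\widehat\vartheta)=\mu^2>\Gamma^2\|\boldsymbol\eta\|^2$, then (5) shows that the directional derivative of $\mathcal C_T$ is negative, so the move is again feasible. This contradicts local optimality.

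Hence $\|\widehat\omega\|_1\le\|\bar\omega\|_1$, and the triangle inequality gives $\|h^\omega_{S^c}\|_1\le\|h^\omega_S\|_1$. Finally, (4) yields

$$
\|\boldsymbol\Lambda h\|=\|\mathbf y\|\le2\Gamma\|\mathbf d\|\le2\Gamma(\mu+\|\boldsymbol\eta\|)\le4\Gamma\mu .\qquad\blacksquare
$$

### A.2 Proof of Theorem 2

By (2), $\|\nabla\mathcal C_T\|^2\le4B^2\mathcal C_T$. The projection onto $\mathcal K$ is nonexpansive, and $4\varsigma^2B^2=2\varsigma\varepsilon/\Gamma$. Thus (5) gives

$$
\|\vartheta_{i+1}-\bar\vartheta\|^2\le\|\vartheta_i-\bar\vartheta\|^2-\frac{2\varsigma(1-\varepsilon)}{\Gamma}\,\mathcal C_T(\vartheta_i)+2\varsigma\Gamma\|\boldsymbol\eta\|^2 .
$$

Sum over $i=0,\dots,Q-1$ and divide by $2\varsigma(1-\varepsilon)Q/\Gamma$. This proves the stated bound for the average cost, and hence for the minimum. ∎

## B Proofs of Proposition 1 and Theorem 3

### B.1 Proof of Proposition 1

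Set

$$
\zeta\doteq\frac{1+q\rho^2}{q(1+\rho)},\qquad c_0\doteq\kappa q\zeta^2,\qquad P\doteq I-\frac{\bar h\bar h^\top}{\|\bar h\|^2}.
$$

Every record has $x_0=0$ and $o_0=-v_0^\top\vartheta^\circ$. All inputs and measurements not specified below are zero.

In record $0$, take $v_0=\bar h/\|\bar h\|^2$, $b_1=1$, and $a_k=1$ for $k\ge2$. With $t=t(\vartheta)$, the predictions are $\widehat x_1=t$ and $\widehat x_k=L^{k-1}\phi(t)$ for $k\ge2$. Take the measurements $\widetilde z_1=q\zeta$ and $\widetilde z_k=L^{k-1}\zeta$ for $k\ge2$.

In record $i=1,\dots,n$, let $v_0$ be the $i$-th column of $\sqrt\kappa\,P/\|\bar h\|$.

Since $|a_k|+|b_k|\le1$, Assumption 1 holds on $\mathbb R^n$. Using $\sum_{k=2}^TL^{2(k-1)}=q$, we obtain

$$
\mathcal C_T(\vartheta)=(t-q\zeta)^2+q(\phi(t)-\zeta)^2+\frac{\kappa\|P(\vartheta-\vartheta^\circ)\|^2}{\|\bar h\|^2}. \tag{13}
$$

The last term equals $\kappa\|\vartheta-\vartheta^\circ\|^2/\|\bar h\|^2-\kappa t^2$.

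i) For $t\le\epsilon$, we have $\phi(t)=-t$. The predictions are then affine, and the first two terms of (13) add up to $\kappa t^2+c_0$. This proves (7).

ii) At $\bar\vartheta$, we have $t=1$ and $P\bar h=0$. Therefore

$$
\|\boldsymbol\eta\|^2=c_0-2q(1+\rho)\zeta+1+q\rho^2=c_0-(1+q\rho^2).
$$

Dividing by $c_0$ gives $1-q(1+\rho)^2/(\kappa(1+q\rho^2))$. Now (8) follows from the identity

$$
(1+q)(1+q\rho^2)-q(1+\rho)^2=(1-q\rho)^2 .
$$

iii) For any vector $v$,

$$
\|\boldsymbol\Lambda v\|^2=\big(1+q\phi'(t)^2\big)\frac{(\bar h^\top v)^2}{\|\bar h\|^4}+\frac{\kappa\|Pv\|^2}{\|\bar h\|^2}\le\frac{\kappa\|v\|^2}{\|\bar h\|^2}.
$$

Near $t=0$ and $t=1$, the function $\phi$ is affine with slope $\pm1$. There, equality holds and the Hessian is $2\boldsymbol\Lambda^\top\boldsymbol\Lambda$. ∎

### B.2 Proof of Theorem 3

Choose $\rho$ as in (9), and set $c\doteq\epsilon/(2R)$. For $\kappa>2$, this is the stated value of $c$. Let $\xi\doteq cm/s$. If $\xi\le\mathrm e$, then $Q^\star\le1$ and the probability bounds are trivial, so assume $\xi>\mathrm e$.

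*The random dataset.* Split the $m$ indices into $s$ blocks of equal size. Form $S$ by choosing one index from each block, uniformly and independently. Let $\bar\omega$ be the indicator vector of $S$, and let $\bar\theta$ be an independent uniform sign. Then $\bar\vartheta\in\mathcal K$.

Apply Proposition 1 with $\vartheta^\circ=0$, so that $\mathcal C_T(0)=c_0>\alpha^2\|\boldsymbol\eta\|^2$. Wherever $t(\vartheta)\le\epsilon$, the cost and all its derivatives agree with those of

$$
\mathcal C^\circ(\vartheta)\doteq c_0+\kappa\|\vartheta\|^2/(s+1).
$$

This function does not depend on $(\bar\theta,S)$.

*One query.* Fix $\vartheta\in\mathcal K$ and let $X\doteq\sum_{i\in S}|\omega_i|/R$. This is a sum of $s$ independent variables with values in $[0,1]$, and $\mathbb EX\le s^2/m$. Since $\xi^x\le1+(\xi-1)x$ on $[0,1]$,

$$
\mathbb E\,\xi^X\le\exp\big((\xi-1)\mathbb EX\big)\le\mathrm e^{cs}.
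$$

Markov's inequality gives $\Pr\{X\ge cs\}\le(\mathrm e/\xi)^{cs}=1/Q^\star$. If $X<cs$, then $cs\ge1$ implies

$$
t(\vartheta)\le\frac{R(1+X)}{s+1}<2Rc=\epsilon .
$$

*Adaptive queries.* Fix the random seed of the method and answer its queries with $\mathcal C^\circ$, stopping after at most $Q$ queries. The queries and the output are at most $Q+1$ points that do not depend on $(\bar\theta,S)$. With probability at least $1-(Q+1)/Q^\star$, all of them satisfy $t<\epsilon$.

On this event, induction on the queries shows that the run on $\mathcal C_T$ coincides with the run on $\mathcal C^\circ$. Its output then has cost at least $c_0$, which proves the first bound. The output of the run on $\mathcal C^\circ$ has the sign of $\bar\theta$ with probability at most $1/2$, which proves the second. Averaging over the seed completes the proof. ∎

## C Proof of Theorem 4

### C.1 An interpolation lemma

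We use Kirszbraun's theorem [16]: a Lipschitz map from a subset of $\mathbb R^n$ to $\mathbb R^n$ extends to all of $\mathbb R^n$ with the same Euclidean Lipschitz constant.

**Lemma 3 (interpolation with prescribed Jacobians).** *Let $0<L'<L''$. Consider finitely many distinct points $x_i\in\mathbb R^n$, values $v_i\in\mathbb R^n$ with $\|v_i-v_j\|\le L'\|x_i-x_j\|$, and matrices $M_i$ with $\|M_i\|\le L'$. There is a smooth $L''$-Lipschitz map that equals $H_i(x)\doteq v_i+M_i(x-x_i)$ near each $x_i$.*

*Proof.* Let $G$ be an $L'$-Lipschitz extension of $x_i\mapsto v_i$. Choose $\delta>0$ so that the closed balls of radius $\delta$ around the $x_i$ are disjoint. Set

$$
b\doteq\frac{L''-L'}{2L'},\qquad \chi(\varrho)\doteq\min\big\{1,\max\{0,\,b\log(\delta/\varrho)\}\big\},\qquad\chi(0)\doteq1 .
$$

Then $\chi=1$ near zero, $\chi=0$ for $\varrho\ge\delta$, and $|\varrho\chi'(\varrho)|\le b$ almost everywhere.

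On the $i$-th ball, replace $G$ by $(1-\chi)G+\chi H_i$, with $\chi$ evaluated at $\|x-x_i\|$. The resulting map is locally Lipschitz. Since $\|H_i(x)-G(x)\|\le2L'\|x-x_i\|$, its Jacobian has norm at most $L'+2L'b=L''$ almost everywhere. It is therefore $L''$-Lipschitz.

Finally, convolve with a smooth even probability density of sufficiently small support. This preserves the Lipschitz constant and leaves the map unchanged near each $x_i$. ∎

When we apply the lemma, unspecified matrices $M_i$ are taken to be zero.

### C.2 The construction

The state space is $\mathbb C$. Choose $1/\sqrt2<\lambda<L'<L''<L$ with $(1+\lambda)/(1-\lambda)>\alpha$, and set

$$
\bar x\doteq\frac{1-\lambda}{1+\lambda},\qquad D\doteq1-\bar x=\frac{2\lambda}{1+\lambda},\qquad a\doteq\frac{1+\mathrm i}{2}.
$$

Note that $|a|=|1-a|=1/\sqrt2$ and $a/(1-a)=\mathrm i$. For a small $\delta'>0$, prescribe the values

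$$
\begin{aligned}
&F_0(0)=1-\lambda, &&F_0(1)=1,\\
&F_1(0)=1-\lambda+\mathrm i\delta', &&F_1(1)=1-Da, &&F_1(\bar x)=\bar x .
\end{aligned}
$$

The values of $F_0$ are $\lambda$-Lipschitz. For $\delta'=0$, so are those of $F_1$, because

$$
\begin{aligned}
|F_1(0)-F_1(\bar x)|&=\lambda\bar x,\\
|F_1(1)-F_1(\bar x)|&=D/\sqrt2\le\lambda D,\\
|F_1(1)-F_1(0)|^2&=\lambda^2-\lambda D+D^2/2\le\lambda^2 .
\end{aligned}
$$

The last inequality uses $D\le2\lambda$. Hence the values are $L'$-Lipschitz for small $\delta'>0$. By Lemma 3, they extend to smooth $L''$-Lipschitz maps $F_0$ and $F_1$ that are both affine near $1$, with slope $a$.

Consider the model $F(x;\theta)=(1-\theta)F_0(x)+\theta F_1(x)$ on $\mathcal K=[-\delta,1]$, with $\bar\theta=1$. Assumption 1 holds as soon as $(1+2\delta)L''\le L$. Take $x_0=0$ and $\widetilde z_k=0$ for all $k$.

The single-step cost is $T\big((1-\lambda)^2+\delta'^2\theta^2\big)$. Its unique minimizer is $\theta=0$, which proves i).

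Each $F(\cdot;\theta)$ is a contraction. Let $X(\theta)$ be its fixed point, so that $|\widehat x_k(\theta)-X(\theta)|\le L^k|X(\theta)|$. We have $X(1)=\bar x$. Near $x=1$,

$$
F(x;\theta)=1-\theta Da+a(x-1).
$$

Thus $X(\theta)=1-\mathrm iD\theta$ for $|\theta|\le\delta$, provided that $\delta$ is small. As $T\to\infty$,

$$
\frac{\mathcal C_T(\theta)}{T}\to1+D^2\theta^2\ \text{ uniformly for }|\theta|\le\delta,\qquad \frac{\|\boldsymbol\eta\|^2}{T}\to\bar x^2<\frac1{\alpha^2}.
$$

For large $T$, we have $\mathcal C_T(\pm\delta)>\mathcal C_T(0)$, so a nonincreasing path from $0$ stays in $(-\delta,\delta)$. The same limits give $\mathcal C_T>\alpha^2\|\boldsymbol\eta\|^2$ on this interval, which proves ii). ∎

## D Proofs of Theorem 5 and Corollary 2

We use the triangle inequality for angles, together with the following elementary fact: if $v\ne0$ and $\|v-v'\|\le\lambda\|v\|$ with $\lambda<1$, then $v'\ne0$ and $\angle(v,v')\le\arcsin\lambda$.

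### D.1 Proof of Theorem 5.i)

We use von Neumann's inequality [17]: if $\|M\|\le L$ and the power series $g$ converges absolutely for $|w|\le L$, then $\|g(M)\|\le\max_{|w|\le L}|g(w)|$.

At a rest point, define $h$, $\mathbf d$ and $\mathbf r$ as in Section 3.1. By (3), $\|\mathbf d-\mathbf r\|\le L\|\mathbf d\|$. If $\mathbf d=0$ or $\mathbf e=0$, the claim is immediate. Otherwise, $\mathbf r\ne0$ and $\angle(\mathbf d,\mathbf r)\le\arcsin L$.

Let $\mathbf A$ act on each record by

$$
(v_1,\dots,v_T)\mapsto(0,A_1v_1,\dots,A_{T-1}v_{T-1}).
$$

Then $\|\mathbf A\|\le L$ and $\boldsymbol\Lambda^ph=p(\mathbf A)\mathbf r$. Since $\ell_p(L)<1$, any minimizer $\tau$ in its definition is positive. Von Neumann's inequality gives $\|\mathbf r-\tau\boldsymbol\Lambda^ph\|\le\ell_p(L)\|\mathbf r\|$. It follows that $\angle(\boldsymbol\Lambda^ph,\mathbf d)\le\psi_p(L)$.

The rest-point condition gives $\angle(\boldsymbol\Lambda^ph,\mathbf e)\ge\pi/2$. Hence $\angle(\mathbf d,\mathbf e)\ge\pi/2-\psi_p(L)$, and

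$$
\|\boldsymbol\eta\|=\|\mathbf d-\mathbf e\|\ge\|\mathbf e\|\cos\psi_p(L).\qquad\blacksquare
$$

### D.2 Proof of Theorem 5.ii)

Since $p(0)=1$, the minimum defining $\ell_p$ can be restricted to $\tau\in[0,2]$. Thus $\psi_p$ is continuous and strictly increasing on $[0,1)$, with $\psi_p(0)=0$. We can therefore choose $L'\in(0,L)$ such that

$$
\psi'\doteq\psi_p(L')<\pi/2,\qquad 1/\cos\psi'>\alpha .
$$

*Extremal directions.* Let $\tau^\star>0$ minimize $\max_{|w|\le L'}|1-\tau p(w)|^2$. By Danskin's theorem [18], the left and right derivatives of this maximum are the smallest and the largest of the $\tau$-derivatives at the maximizing points $w$. Hence there are maximizers $w_1$ and $w_2$, possibly equal, whose derivatives at $\tau^\star$ are nonpositive and nonnegative, respectively.

Choose weights $\pi_1,\pi_2\ge0$ with sum one such that the weighted derivative vanishes. The convex quadratic $\sum_i\pi_i|1-\tau p(w_i)|^2$ then attains its minimum $\ell_p(L')^2$ at $\tau^\star$. In $\mathbb C^2$, set

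$$
A\doteq\mathrm{diag}(w_1,w_2),\qquad r\doteq\sqrt{1-L'^2}\,\big(\sqrt{\pi_1},\sqrt{\pi_2}\big).
$$

The distance from $r$ to the real line spanned by $p(A)r$ is $\ell_p(L')\|r\|$, and it is attained at a positive multiple of $p(A)r$. Thus $\angle(r,p(A)r)=\arcsin\ell_p(L')$.

In a real plane containing these two vectors, take a unit vector $d$ at angle $\arcsin L'$ from $r$, on the side opposite to $p(A)r$. Then

$$
\angle(d,p(A)r)=\psi',\qquad\|d-r\|=L'.
$$

*The model.* By Lemma 3, there is a smooth $L$-Lipschitz map $f_0$ with $f_0(x)=Ax$ near $0$ and $f_0(d)=d-r$. Consider

$$
\widehat x_{k+1}=f_0(\widehat x_k)+\theta u_k,\qquad x_0=0,\qquad u_0=d,\qquad u_k=r\ \ (k\ge1),
$$

with $\mathcal K=\mathbb R$ and $\bar\theta=1$. The reference trajectory is $\bar{\mathbf x}=(d,\dots,d)$. At $\theta=0$, the trajectory is zero and, as $k\to\infty$,

$$
\Lambda_k^p\to p(A)r,\qquad\Lambda_k\to v\doteq(I-A)^{-1}r .
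$$

Hence the angle $\psi_T\doteq\angle(\boldsymbol\Lambda^p,\bar{\mathbf x})$ tends to $\psi'\in(0,\pi/2)$.

*The data.* For large $T$, let $\widetilde{\mathbf z}$ be the vector in the plane spanned by $\boldsymbol\Lambda^p$ and $\bar{\mathbf x}$ that satisfies

$$
\widetilde{\mathbf z}\perp\boldsymbol\Lambda^p,\qquad \widetilde{\mathbf z}-\bar{\mathbf x}\perp\bar{\mathbf x}.
$$

Since $\mathbf e(0)=-\widetilde{\mathbf z}$, the point $\theta=0$ is a rest point. The right triangle with vertices $0$, $\bar{\mathbf x}$ and $\widetilde{\mathbf z}$ gives $\|\mathbf e(0)\|/\|\boldsymbol\eta\|=1/\cos\psi_T$. This exceeds $\alpha$ for large $T$.

*Stability.* For small $|\theta|$, the trajectory stays where $f_0$ is linear, so $g_p(\theta)=2\theta\,(\boldsymbol\Lambda^p)^\top\boldsymbol\Lambda$. From $\|v-r\|=\|Av\|\le L'\|v\|$, we get $\angle(v,r)\le\arcsin L'$, and hence $\angle(v,p(A)r)\le\psi'<\pi/2$. Thus $(\boldsymbol\Lambda^p)^\top\boldsymbol\Lambda>0$ for large $T$. ∎

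### D.3 Proof of Corollary 2

Let $0<\lambda<1$ and $|w|=\lambda$, and consider

$$
E(\tau,w)\doteq\Big|1-\frac{\tau}{1-w}\Big|=\frac{|1-\tau-w|}{|1-w|}.
$$

We distinguish three cases.

a) If $\tau=1-\lambda^2$, then $E(\tau,w)=\lambda$, because $|\lambda^2-w|=\lambda|1-w|$.

b) If $\tau>1-\lambda^2$, then $E(\tau,\lambda)=\tau/(1-\lambda)-1>\lambda$.

c) If $\tau<1-\lambda^2$ and $\mathrm{Re}\,w\le0$, then $|1-\tau-w|>|\lambda^2-w|$, so $E(\tau,w)>\lambda$.

For i), consider the points with $w^{J+1}=L^{J+1}$. On them, $p(w)=(1-L^{J+1})/(1-w)$. They include $w=L$ and, since they sum to zero, a point with nonpositive real part. After rescaling $\tau$, cases a)–c) with $\lambda=L$ give $\ell_p(L)\ge L$.

For ii), the case $\beta=0$ is immediate. Otherwise, cases a)–c) with $\lambda=\beta L$ and the maximum modulus principle give $\ell_p(L)=\beta L$. The addition formula for the cosine gives $\Gamma_p$.

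For iii), a nonconstant $p$ has $\ell_p(L)\ge\ell_p(1/2)>0$ for all $L\ge1/2$. Hence $\psi_p(L)\ge\pi/2$ when $L$ is close to one. For $p=1$, part ii) gives $\Gamma_p=1/\sqrt{1-L^2}$. ∎
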